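# Regularized M-FOCUSS With $0<p<1$: Convergence, and Finite-Time Sparsity From a Perturbed Start

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regularized M-FOCUSS is known to decrease its cost at every iteration. We strengthen this result for $0<p<1$, an arbitrary $m\times n$ dictionary, and $L$ measurement vectors. For a fixed positive regularization parameter, the iterates converge from every start, and for almost every start the limit has fewer than $m(2-p)/(1-p)$ nonzero rows. Our main results bound the time needed to become sparse when the rows of the start are rescaled once by random factors close to one. Suppose that $p$ is fixed, $m,L\le n$, and the data are normalized. Suppose also that the initial diversity measure, the reciprocal of the perturbation size, and the reciprocal of the regularization parameter are polynomially bounded in $n$. Then, with probability at least $1-1/n$, all but $O(mL\log n)$ rows are decaying doubly exponentially after $O(\log n)$ iterations, even if the parameter is reselected at every iteration by an arbitrary rule. If it is selected from polynomially many values, $O(L\log n)$ iterations leave only $O(m\log n)$ rows. An example shows that order $\log n$ iterations are necessary.**

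## I. Introduction

The multiple measurement vector (MMV) problem asks for a matrix $X$ with few nonzero rows such that $AX$ is close to a given matrix $B$. It arises in neuromagnetic imaging, array processing, and spectral estimation. Cotter, Rao, Engan, and Kreutz-Delgado [1] introduced Regularized M-FOCUSS for this problem and proved that, for a fixed regularization parameter $\lambda$, its cost decreases whenever the iterate moves [1, Theorem 1]. They observed convergence to sparse solutions in all their experiments but saw no feasible way to prove it. They also recommended reselecting $\lambda$ at every iteration, a case that the descent theorem does not cover.

More is known for a single measurement vector. The convergence and asymptotic rate of noiseless FOCUSS were studied in [2], [4], and [5], and the stable fixed points of its regularized form were shown to be sparse in [3]. Later recovery guarantees and global rates for reweighted least squares concern modified algorithms. Either the weights are smoothed and the dictionary satisfies a null space or restricted isometry property [6]–[9], or the step is damped [10]. For nonconvex penalties, damped reweighting avoids strict saddle points from almost every start [11], and escape times are bounded in [12] for methods that inject perturbations during the run. Avoidance alone gives no time bound, since randomly initialized gradient descent can need exponential time to pass a series of saddles [13].

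In this paper, we analyze the unmodified iteration for $0<p<1$ and positive regularization, with no incoherence or rank assumption on the dictionary. Theorem 1 replaces descent by convergence to a limit that is sparse for almost every start. Theorems 2 and 3, the main contribution, give explicit finite-time sparsity bounds after one small random perturbation of the start. They allow a data-dependent $\lambda$ that is bounded away from zero, and Theorem 3 also requires it to range over a finite set. We know of no earlier bounds of this kind for the algorithm, even for $L=1$.

Several of the tools are borrowed. The threshold for small rows parallels the lower bound theory of [14]. Theorem 1 follows the usual Kurdyka–Łojasiewicz [15], [16] and stable manifold [11], [17] arguments. Counting sign patterns is standard in learning theory [18], and the volume comparison behind Theorem 3 resembles the data-rate theorem of control theory [19].

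Section II states the problem, and Section III develops three properties of the iteration. Section IV treats convergence, and Section V gives the finite-time bounds. Section VI shows that several restrictions are necessary, and Section VII concludes.

## II. Problem Formulation

*Algorithm:* Let $A=[a_1,\dots,a_n]\in\mathbb C^{m\times n}$ and $B\in\mathbb C^{m\times L}$. Throughout, $0<p<1$ and $\beta=2-p$. The $i$th row of $X$ is $x[i]$, the norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\log$ is the natural logarithm. For $c\in[0,\infty)^n$ and $\lambda>0$, put $w_i=c_i^\beta$ and

$$
W=\operatorname{diag}(w_i),\quad M=\lambda I+AWA^H,\quad R=M^{-1}B,\quad g_i=a_i^HR,\quad X(c)=WA^HR .
$$

Regularized M-FOCUSS [1, eq. (16)] is the iteration $X_{k+1}=X(c_k)$, computed with $\lambda=\lambda_k$, where $c_k[i]=\|x_k[i]\|$. Our $W$ is the square of the weight matrix in [1]. The row norms obey

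$$
c_{k+1}=\Phi(c_k),\qquad \Phi(c)_i=c_i^\beta\|g_i\|. \tag{1}
$$

*Cost Functions:* The diversity measure and the cost of [1] are

$$
J(X)=\sum_i\|x[i]\|^p,\qquad C(X)=\|AX-B\|^2+\frac{2\lambda}{p}J(X).
$$

Among matrices whose rows vanish wherever $c_i=0$, the matrix $X(c)$ is the unique minimizer of

$$
G_c(X)=\lambda^{-1}\|AX-B\|^2+\sum_{i:\,c_i>0}\|x[i]\|^2/w_i .
$$

Direct substitution gives

$$
B-AX(c)=\lambda R,\qquad G_c(X(c))=\operatorname{tr}(B^HM^{-1}B). \tag{2}
$$

*Assumptions for the Finite-Time Results:* Let $\rho\ge2$ and $0<\sigma\le1$.

1) The data satisfy $\|a_i\|\le1$ and $\|B\|\le1$. This is a normalization, since scaling $A$ or $B$ only rescales $X_k$ and $\lambda_k$.
2) The parameters satisfy $\lambda_k\ge1/\rho$. They may depend on the data and the iterates in any way.
3) The start is $x_0[i]=e^{-\xi_i}\bar x[i]$, where the $\xi_i$ are independent and uniform on $[0,\sigma]$. Here $\bar X$ is any fixed matrix with $J(\bar X)\le\rho$ and no zero row.

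A zero row stays zero, so its column can be deleted beforehand. For the minimum norm start $\bar X=A^\dagger B$ used in [1], we have $J(\bar X)\le n\|A^\dagger\|^p$. If a selection rule is not measurable, probabilities are understood as outer probabilities.

*Measure of Sparsity:* Define

$$
\delta=e^{-1}\rho^{-1/(1-p)},\qquad H=\rho^{1/p},\qquad \ell=\frac{\log\rho}{p(1-p)}\ge4\log 2 .
$$

Row $i$ is *active* at iteration $k$ if $c_k[i]>\delta$. The number of active rows is denoted by $s_k$.

## III. Properties of the Iteration

### A. Inactive Rows

*Lemma 1:* Under Assumptions 1–3, $\|R_k\|\le\rho$, $J(X_k)\le\rho$, and $\|c_k\|_1\le H$ for all $k$. If row $i$ is inactive at iteration $k$, then it stays inactive, and

$$
c_{k+j}[i]\le\rho^{-1/(1-p)}\exp(-\beta^j),\qquad j\ge0 .
$$

*Proof:* The first bound follows from $M\succeq\rho^{-1}I$. By (2), $\sum_i c_{k+1}[i]^2/c_k[i]^\beta\le\rho$, where the sum is over nonzero rows. Hölder's inequality gives $J(X_{k+1})\le\rho^{p/2}J(X_k)^{\beta/2}$, so $J(X_k)\le\rho$ by induction. Hence $\|c_k\|_1\le J(X_k)^{1/p}\le H$.

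With $\theta=\rho^{-1/(1-p)}$, (1) gives $c_{k+1}[i]/\theta\le(c_k[i]/\theta)^\beta$. Iterating this proves the last claim. □

Thus $s_k$ is nonincreasing, and at most $s_k$ rows can fail to converge to zero. The lemma also gives $s_k\le\rho\delta^{-p}$, a bound of the type found in [14]. That bound is a power of $\rho$, whereas the bounds of Section V are at most logarithmic in $\rho$.

### B. Expansion of Volume

In the coordinates $v_i=\log c_i$, the iteration reads $v_i\mapsto\beta v_i+\log\|g_i\|$. Its first term expands all $n$ directions. The next lemma bounds the contraction caused by the second term by an $m\times m$ determinant, whatever the value of $L$. It also allows a floor $\tau$ under $\|g_i\|$, which is used only in the analysis.

*Lemma 2:* Fix any $A$, $B$, and $\lambda>0$, and let $\Delta(v)=\det(I+\lambda^{-1}AWA^H)$.

a) For an index set $S$, let $T_S(v)_i=\beta v_i+\log\|g_i\|$ if $i\in S$, and let $T_S(v)_i$ be $\beta v_i$ plus a constant otherwise. Suppose that $g_i\ne0$ at $v$ for all $i\in S$. Then the Jacobian determinant of $T_S$ is at least $\beta^n/\Delta(v)$. If $S\neq\emptyset$, the $S\times S$ block of the Jacobian is similar to $\beta Y$, where $Y$ is real, symmetric, and positive definite with $\operatorname{tr}Y>|S|-m$.

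b) For $\tau>0$, the map $T(v)_i=\beta v_i+\log\max\{\|g_i\|,\tau\}$ is injective on $\mathbb R^n$. If $\Delta\le\Delta_0$ on a Borel set $E$, then $\operatorname{vol}T(E)\ge\beta^n\Delta_0^{-1}\operatorname{vol}E$.

*Proof:* a) Let $P=W^{1/2}A^HM^{-1}AW^{1/2}$. Then

$$
I-P=(I+\lambda^{-1}W^{1/2}A^HAW^{1/2})^{-1}.
$$

Therefore $0\prec I-P\preceq I$ and $\det(I-P)=1/\Delta$. Also, $\operatorname{tr}P=m-\lambda\operatorname{tr}M^{-1}<m$.

For $i,j\in S$, put $\Gamma_{ij}=g_jg_i^H/(\|g_i\|\|g_j\|)$ and $D=\operatorname{diag}(w_i^{1/2}\|g_i\|)$. The matrix $\Gamma$ is positive semidefinite with unit diagonal. Since $\partial g_i/\partial w_j=-(a_i^HM^{-1}a_j)g_j$, the $S\times S$ block of the Jacobian is $\beta D^{-1}YD$, where

$$
Y=\operatorname{Re}Z,\qquad Z=(I-P_S)\circ\Gamma .
$$

Here $\circ$ is the entrywise product, and $P_S$ is the principal submatrix on $S$. In particular, $\operatorname{tr}Y=|S|-\operatorname{tr}P_S>|S|-m$.

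Oppenheim's inequality [20, Sec. 7.8] states that $\det(K_1\circ K_2)\ge\det K_1\prod_i(K_2)_{ii}$ for positive semidefinite $K_1,K_2$. Together with the Schur product theorem, it shows that $Z\succ0$ and $\det Z\ge\det(I-P_S)$. Since $Y=(Z+Z^T)/2$, concavity of $\log\det$ and eigenvalue interlacing give

$$
\det Y\ge\det Z\ge\det(I-P_S)\ge\det(I-P)=1/\Delta .
$$

The rows of the Jacobian outside $S$ are those of $\beta I$, which proves a).

b) Suppose that $T(v)=T(\tilde v)$. Write $X=X(c)$ and $\tilde X=X(\tilde c)$, and let

$$
y_i=w_i\max\{\|g_i\|,\tau\}=\tilde w_i\max\{\|\tilde g_i\|,\tau\}.
$$

If $w_i>\tilde w_i$, then $\|\tilde g_i\|>\tau$, and so $\|\tilde x[i]\|=y_i\ge\|x[i]\|$. The symmetric statement holds if $w_i<\tilde w_i$. Consequently,

$$
[G_c(\tilde X)-G_c(X)]+[G_{\tilde c}(X)-G_{\tilde c}(\tilde X)]
=\sum_i\Big(\frac1{w_i}-\frac1{\tilde w_i}\Big)\big(\|\tilde x[i]\|^2-\|x[i]\|^2\big)\le0 .
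$$

Both brackets are nonnegative, so uniqueness of the minimizer gives $X=\tilde X$. By (2), $g_i=\tilde g_i$ for all $i$, and the equations for $y_i$ give $w=\tilde w$.

Finally, partition $E$ according to the set $S=\{i:\|g_i\|>\tau\}$. On each piece, $T$ agrees with a map $T_S$, and the images of the pieces are disjoint. The change of variables formula and a) complete the proof. □

### C. Covering the Accumulated Drift

Over $K$ iterations, $\beta^{-K}v_K-v_0$ is a geometrically weighted sum of the vectors $(\log\|g_i\|)_i$. Each of these $n$-vectors depends only on the $m\times L$ matrix $R$. With a floor in place, the possible sums therefore form a small set.

*Lemma 3:* Suppose that $\|a_i\|\le1$ for all $i$. Let $U\ge1$, $\tau=\rho e^{-U}$, and $\psi(R)_i=\log\max\{\|a_i^HR\|,\tau\}$. For $K\ge1$, define

$$
\mathcal D=\Big\{\sum_{k=0}^{K-1}\beta^{-k-1}\psi(R_k):\ \|R_k\|\le\rho\ \text{ for all }k\Big\}.
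$$

If $0<\varepsilon\le1$ and $Q\ge88nU/((1-p)\varepsilon)$, then $\mathcal D$ is covered by at most $Q^{2mL\log_\beta Q}$ axis-parallel cubes of side $\varepsilon$.

*Proof:* Put $\omega=(1-p)\varepsilon/2$ and $V=U/\omega\ge2$. Each $\psi(R)_i$ lies in an interval of length $U$. It is determined to within an interval of length $\omega$ by the signs of

$$
\|a_i^HR\|^2-\tau^2e^{2j\omega},\qquad 1\le j\le V .
$$

Over all $i$, these are $r\le nV$ quadratic polynomials in $d=2mL$ real variables. By Warren's theorem [21], in the form given in [18], $r\ge d$ real polynomials of degree at most two in $d$ variables realize at most $(16er/d)^d$ patterns in $\{-,0,+\}^r$. If $r<d$, there are at most $3^d$ patterns. In either case, the number is at most $(44nV)^d\le Q^d$.

Let $k_1=\lceil\log_\beta V\rceil\le\log_\beta Q$. Fix the pattern of $R_k$ for each $k<\min\{k_1,K\}$, which can be done in at most $Q^{dk_1}$ ways. Each coordinate of the sum then lies in an interval of length at most

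$$
\frac{\omega+U\beta^{-k_1}}{\beta-1}\le\frac{2\omega}{1-p}=\varepsilon .\qquad\square
$$

## IV. Convergence for a Fixed Parameter

The first theorem does not use Assumptions 1–3. Its inequality (3) implies the descent theorem of [1] for $0<p<1$.

*Theorem 1:* Let $A$ and $B$ be arbitrary, $0<p<1$, and $\lambda_k=\lambda>0$ for all $k$.

a) For every $X_0$,

$$
C(X_k)-C(X_{k+1})\ge\|A(X_{k+1}-X_k)\|^2+\lambda\sum_{i:\,c_k[i]>0}\frac{\|x_{k+1}[i]-x_k[i]\|^2}{c_k[i]^\beta}. \tag{3}
$$

The sequence $X_k$ converges to a matrix $X_*$ at which the gradient of $C$ with respect to the nonzero rows vanishes.

b) For Lebesgue almost every vector $c_0$ of initial row norms, $X_*$ has fewer than $m(2-p)/(1-p)$ nonzero rows.

*Proof:* Part a) follows from a change of variables that makes the cost differentiable. Part b) follows from the trace bound in Lemma 2. Appendix A gives both arguments. □

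## V. Sparsity After Finitely Many Iterations

Theorem 1 does not say when the iterates become sparse, and it requires a fixed $\lambda$. We now address both points. The bounds involve the logarithm of

$$
\Theta=\frac{1000\,n^2\ell}{(1-p)\sigma}=\frac{1000\,n^2\log\rho}{p(1-p)^2\sigma}.
$$

### A. Arbitrary Selection Rules

A row survives only if its initial value nearly cancels its accumulated drift. Lemma 3 shows that this is unlikely to happen for many rows at once.

*Theorem 2:* Let $0<p<1$, let Assumptions 1–3 hold, and put $K_0=\lceil2\log_\beta\Theta\rceil$. For every integer $s\ge1$,

$$
\Pr(s_{K_0}\ge s)\le\Theta^{\,4mLK_0-s}.
$$

*Proof:* Take $U=3\ell$ and $\tau=\rho e^{-U}$. Since

$$
\log(\rho H^2/\delta)=1+(2-p^2)\ell\le U,
$$

we have $\tau\le\delta/H^2$ and $\log(H/\delta)\le U$. Apply Lemma 3 with $K=K_0$, $\varepsilon=\sigma/(2n\Theta)$, and $Q=\Theta^2$. This choice is allowed because $528n^2\ell/((1-p)\sigma)\le\Theta$. It gives a fixed cover of $\mathcal D$ by at most $\Theta^{4mLK_0}$ cubes.

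Suppose that row $i$ is active at iteration $K_0$. By Lemma 1, it was active at every earlier iteration. For $k<K_0$, therefore,

$$
\|a_i^HR_k\|=c_{k+1}[i]/c_k[i]^\beta\ge\delta/H^2\ge\tau .
$$

The floor has no effect on this row, and (1) gives

$$
v_0[i]=\beta^{-K_0}v_{K_0}[i]-z_i,\qquad z=\sum_{k<K_0}\beta^{-k-1}\psi(R_k)\in\mathcal D .
$$

The first term on the right lies in the fixed interval $\beta^{-K_0}[\log\delta,\log H]$, whose length is at most $U/\Theta^2\le\varepsilon$. Thus $v_0[i]$ lies in an interval of length $2\varepsilon$ that depends only on $i$ and on a cube containing $z$.

For a fixed cube and a fixed set of $s$ rows, the probability that all $s$ initial values lie in their intervals is at most $(2\varepsilon/\sigma)^s=(n\Theta)^{-s}$. A union bound over the cubes and the at most $n^s$ sets of rows proves the theorem. □

The number of iterations in Theorem 2 does not depend on $m$ or $L$. Its dependence on the lower bound for $\lambda_k$ is only through $\log\log\rho$. The theorem applies in particular to the l-curve rule recommended in [1], provided that the rule respects such a lower bound.

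### B. A Row Count Independent of $L$

The factor $L$ in Theorem 2 is undesirable, since additional measurement vectors should not make the solution less sparse. Lemma 2 removes it from the row count when $\lambda_k$ is selected from a grid.

*Theorem 3:* Let $0<p<1$ and let Assumptions 1–3 hold. Suppose that each $\lambda_k$ is selected, by any rule, from a fixed set of $N$ values in $[1/\rho,\infty)$. Put

$$
s_*=m\log_\beta\big(5\rho^{2/p}\big)+\log_\beta N .
$$

For all integers $K,s\ge1$, with $t=\log_\beta(K\Theta)$,

$$
\Pr(s_K\ge s)\le\beta^{\,2mLt^2+st-K(s-s_*)}. \tag{4}
$$

In particular, with probability one, at most $s_*$ rows fail to converge to zero.

*Proof:* Keeping $s$ rows active for $K$ iterations confines the start to a set whose volume shrinks like $\beta^{-K(s-s_*)}$. Appendix B makes this precise and proves (4). The last claim follows by letting $K\to\infty$ with $s=\lfloor s_*\rfloor+1$. □

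### C. Polynomially Bounded Parameters

*Corollary 1:* Fix $0<p<1$ and $\alpha\ge1$. Let Assumptions 1–3 hold with $m,L\le n$ and $\rho,1/\sigma\le n^\alpha$. There is a constant $C_0$, depending only on $p$ and $\alpha$, such that each of the following holds with probability at least $1-1/n$.

a) For any selection rule, $s_k\le C_0\,mL\log n$ for all $k\ge C_0\log n$.

b) For any rule that selects from a fixed set of at most $n^\alpha$ values, $s_k\le C_0\,m\log n$ for all $k\ge C_0L\log n$.

*Proof:* We have $\Theta\ge n$ and $\log\Theta=O(\log n)$. For a), take $s=4mLK_0+1$ in Theorem 2.

For b), take $K=\lceil C_1L\log n\rceil$. Then $t=O(\log n+\log C_1)$, so $K\ge8Lt$ for a sufficiently large constant $C_1$. Let $s=\lceil\max\{2s_*,mt\}\rceil$, which is $O(m\log n)$. The exponent in (4) is at most

$$
2Lst+st-Ks/2\le-Lst\le-t,
$$

so the probability is at most $1/(K\Theta)$. Both statements extend to later iterations because $s_k$ is nonincreasing. □

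## VI. An Example

Let $m=L=1$, $n\ge8$, $a_i=1$, $B=1$, $\lambda_k=n^{-2}$, and $\bar x[i]=1/n$. Assumptions 1–3 hold with $\rho=n^2$ and $\sigma=1/n$. The iteration is

$$
c_{k+1}[i]=\frac{c_k[i]^\beta}{\lambda+\sum_jc_k[j]^\beta}.
$$

If $\|c_k\|_1\ge1/e$, then $\sum_jc_k[j]^\beta\ge1/(e^2n)\ge\lambda$, and so $\|c_{k+1}\|_1\ge1/2$. Hence $\|c_k\|_1\ge1/e$ for every $k$. Moreover,

$$
c_k[i]/c_k[j]=(c_0[i]/c_0[j])^{\beta^k}.
$$

Three conclusions follow.

1) *Order $\log n$ iterations are necessary.* For $k\le\log_\beta n$, all these ratios are at most $e$. Thus $c_k[i]\ge1/(e^2n)>\delta$, and $s_k=n$ for every outcome of the perturbation. The iteration count in Corollary 1a) has optimal order, as does the count in Corollary 1b) for bounded $L$.
2) *The perturbation is necessary.* If the start is $\bar X$ itself, all ratios remain equal to one, and all $n$ rows stay active forever. In particular, "almost every" cannot be replaced by "every" in Theorem 1b).
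3) *The restriction $p<1$ is necessary.* For $p=1$, the ratios are constant and $\|c_k\|_1\to1-\lambda$. Every start without zero rows then leads to a limit with $n$ nonzero rows.

## VII. Conclusion

For $0<p<1$ and fixed $\lambda>0$, Regularized M-FOCUSS converges from every start and has a sparse limit from almost every start. Under the conditions of Corollary 1, one small perturbation of the start makes it sparse within logarithmically many iterations, even when $\lambda$ is selected adaptively.

These results concern sparsity. They do not assert that the generating rows are recovered or that the limit is a minimizer, and they do not cover $p=0$ or $\lambda=0$. The constants have not been optimized, and the row counts are informative only when $n$ is considerably larger than $m$. It remains open whether the $O(m)$ count of Theorem 1 is reached in polynomially many iterations.

## Appendix A
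## Convergence and Sparsity of the Limit

*Proof of Theorem 1a):* Define

$$
F(c)=\operatorname{tr}(B^HM^{-1}B)+\frac\beta p\sum_ic_i^p,\qquad h(r)=r^2-\frac2p\,r^p+\frac\beta p .
$$

On $[0,\infty)$, the function $h$ is nonnegative and vanishes only at $r=1$, where $h''(1)=2\beta>0$. At iteration $k$, put $r_i=c_k[i]^{1-p}\|g_i\|$, so that $c_{k+1}[i]=r_ic_k[i]$. By (2),

$$
F(c_k)=G_{c_k}(X_{k+1})+\frac\beta pJ(X_k)=\frac{C(X_{k+1})}\lambda+\sum_ic_k[i]^p\,h(r_i). \tag{5}
$$

Let $q_k$ denote the right side of (3). The quadratic $G_{c_k}$ is minimized at $X_{k+1}$, so

$$
\frac{C(X_k)}\lambda=G_{c_k}(X_k)+\frac\beta pJ(X_k)=F(c_k)+\frac{q_k}\lambda . \tag{6}
$$

Equations (5) and (6) prove (3). They also give

$$
F(c_k)-F(c_{k+1})\ge\sum_ic_k[i]^p\,h(r_i).
$$

Descent of $C$ bounds $c_k$, and $\|g_i\|\le\|a_i\|\|B\|/\lambda$. Hence all the $r_i$ lie in a fixed bounded interval.

Now set $u_k[i]=c_k[i]^{p/2}$ and $\mathcal F(u)=F(|u|^{2/p})$, with powers taken entrywise. The function $\mathcal F$ is continuously differentiable on $\mathbb R^n$. Since the derivative of $\operatorname{tr}(B^HM^{-1}B)$ with respect to $w_i$ is $-\|g_i\|^2$, we have

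$$
\partial_i\mathcal F(u_k)=\frac{2\beta}p\,u_k[i](1-r_i^2),\qquad u_{k+1}[i]-u_k[i]=u_k[i](r_i^{p/2}-1).
$$

On a bounded interval, $h(r)$ is at least a positive multiple of $(r^{p/2}-1)^2$, and $|1-r^2|$ is at most a multiple of $|r^{p/2}-1|$. Thus there are $b_1,b_2>0$ such that

$$
\mathcal F(u_k)-\mathcal F(u_{k+1})\ge b_1\|u_{k+1}-u_k\|^2,\qquad\|\nabla\mathcal F(u_k)\|\le b_2\|u_{k+1}-u_k\|. \tag{7}
$$

Let $F_*$ be the limit of $\mathcal F(u_k)$, and put $f_k=\mathcal F(u_k)-F_*$. If some $f_k$ is zero, then $u_k$ is eventually constant by (7). Suppose instead that all $f_k>0$.

The function $\mathcal F$ is definable in the real exponential field, which is o-minimal [22]. We may therefore apply Kurdyka's inequality [23], in its uniform form [16, Lemma 6], on the compact set of cluster points of $u_k$, where $\mathcal F=F_*$. It provides a continuous concave function $\varphi\ge0$ on an interval $[0,\eta_0)$, with positive derivative on $(0,\eta_0)$, such that

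$$
\varphi'(f_k)\|\nabla\mathcal F(u_k)\|\ge1
$$

for all large $k$. Concavity and (7) give

$$
\varphi(f_k)-\varphi(f_{k+1})\ge\varphi'(f_k)(f_k-f_{k+1})\ge\frac{b_1}{b_2}\|u_{k+1}-u_k\| .
$$

The steps are summable, so $c_k$ converges to some $c_*$. By continuity, $X_k\to X_*=X(c_*)$ and $\Phi(c_*)=c_*$. For each nonzero row, (2) gives

$$
a_i^H(AX_*-B)+\lambda\|x_*[i]\|^{p-2}x_*[i]=0,
$$

which is the stated gradient condition. □

*Proof of Theorem 1b):* If some $g_i$ vanishes identically as a function of $c$, then row $i$ is zero from the first iteration on. Also, $\partial R/\partial w_i=-M^{-1}a_ig_i=0$, so that column has no influence on the others. We delete all such columns.

By analyticity, the set $O=\{c\in(0,\infty)^n: g_i\ne0\text{ for all }i\}$ then has full measure in the orthant. By Lemma 2a), $\Phi$ is a local diffeomorphism on $O$, so preimages in $O$ of null sets are null. It follows by induction that, for any given null set, almost every orbit stays in $O$ and never meets that set.

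Let $c_*$ be a fixed point with support $S\ne\emptyset$. The components $\Phi_i$ with $i\in S$ are continuously differentiable near $c_*$. Since $\beta>1$, their derivatives at $c_*$ with respect to $c_j$ vanish for $j\notin S$. For $i\notin S$, the Lipschitz constant of $\Phi_i=c_i^\beta\|g_i\|$ on a neighborhood of $c_*$ tends to zero as the neighborhood shrinks. Hence

$$
\Phi(c)-\Phi(\tilde c)=\mathcal J(c-\tilde c)+o(\|c-\tilde c\|)\qquad\text{as }c,\tilde c\to c_*, \tag{8}
$$

where $\mathcal J$ vanishes outside its $S\times S$ block. By Lemma 2a), applied to the columns in $S$, this block is similar to $\beta Y$.

Let $\mu$ be the largest eigenvalue of $\mathcal J$. If $\mu\le1$, then

$$
\beta(|S|-m)<\beta\operatorname{tr}Y\le|S|,
$$

which gives $|S|<m\beta/(1-p)$. It remains to show that almost no orbit converges to a fixed point with $\mu>1$.

At such a point, choose an inner product in which $\mathcal J$ is self-adjoint. Write $y=y^++y^-$, where $y^+$ lies in the eigenspace of $\mu$ and $y^-$ is orthogonal to it. Let $\mu'<\mu$ be the next largest eigenvalue, or zero if there is none. Choose $\eta>0$ with $\mu-2\eta>\max\{1,\mu'+2\eta\}$. Take a compact neighborhood $\mathcal N$ of $c_*$ in the orthant on which the error in (8) is at most $\eta\|c-\tilde c\|$, in the new norm.

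Suppose that two points of $\mathcal N$ have a difference $y$ with $\|y^-\|\le\|y^+\|$. The difference $\hat y$ of their images satisfies

$$
\|\hat y^+\|\ge(\mu-2\eta)\|y^+\|,\qquad\|\hat y^-\|\le(\mu'+2\eta)\|y^+\| .
$$

The condition on $y$ is therefore preserved, and $\|y^+\|$ grows geometrically. Thus the closed set of points whose orbits remain in $\mathcal N$ meets each line parallel to an eigenvector of $\mu$ at most once. By Fubini's theorem, this set is null.

Countably many of the relative interiors of these neighborhoods cover all fixed points with $\mu>1$. An orbit converging to such a point eventually enters one of the corresponding null sets. Almost no orbit does so. □

## Appendix B
## The Volume Estimate

*Proof of (4):* First fix a deterministic sequence $\lambda_0,\dots,\lambda_{K-1}$ from the given set. Let $U=11K\ell$ and $\tau=\rho e^{-U}$. Since

$$
\log(2\rho H^{10K}/\delta)\le1+\log2+\ell/4+10K\ell\le U,
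$$

we have

$$
\tau H^{10K}\le\delta/2,\qquad\log(4H/\delta)\le U. \tag{9}
$$

Let $\tilde c_k=e^{\tilde v_k}$ be the orbit, with $\tilde c_0=c_0$, of the floored maps $T$ in Lemma 2b).

*Comparison of the Orbits:* Take $c,\tilde c\ge0$ with $\ell_1$ norms at most $2H$. Then

$$
\|\tilde w\|_1\le4H^2,\qquad\|w-\tilde w\|_1\le4H\|c-\tilde c\|_1 .
$$

The identity $M^{-1}-\tilde M^{-1}=M^{-1}(\tilde M-M)\tilde M^{-1}$ gives $\|g_i-\tilde g_i\|\le\rho^2\|w-\tilde w\|_1$. Using $2\le\rho\le H$, we obtain

$$
\|\Phi(c)-\Phi(\tilde c)\|_1\le4H(H+4H^4)\|c-\tilde c\|_1\le H^{10}\|c-\tilde c\|_1 .
$$

The floor changes $\Phi(\tilde c)$ by at most $\tau\|\tilde w\|_1\le\tau H^4$ in $\ell_1$ norm. By induction, Lemma 1, and (9), for all $k\le K$,

$$
\|c_k-\tilde c_k\|_1\le\tau H^4\sum_{j<k}H^{10j}\le\tau H^{10k}\le\delta/2,\qquad\|\tilde c_k\|_1\le2H. \tag{10}
$$

*Lower Bound on the Image:* Along the floored orbit, the arithmetic–geometric mean inequality gives

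$$
\Delta\le\big(1+\rho(2H)^\beta/m\big)^m\le\kappa^m,\qquad\kappa=5\rho^{2/p}.
$$

The vector $v_0$ is uniform on a cube of side $\sigma$. Fix a set $S$ of $s$ rows, and let $E$ be the Borel subset of this cube on which all rows in $S$ are active at iteration $K$. Define $\Psi(v_0)=\beta^{-K}\tilde v_K$. Continuous injections of $\mathbb R^n$ map Borel sets to Borel sets, so Lemma 2b) can be applied $K$ times. It gives

$$
\operatorname{vol}\Psi(E)\ge\kappa^{-mK}\operatorname{vol}E. \tag{11}
$$

*Upper Bound on the Image:* We have $\Psi(v_0)=v_0+z$ with $z\in\mathcal D$. Apply Lemma 3 with $\varepsilon=\sigma/n$ and $Q=K\Theta=\beta^t$. This choice is allowed because $88\cdot11<1000$.

For $z$ in a given cube of the cover, each coordinate of $\Psi(v_0)$ lies in an interval of length $\sigma(1+1/n)$. If $v_0\in E$ and $i\in S$, then (10) gives $\delta/2\le\tilde c_K[i]\le2H$. By (9), the $i$th coordinate then lies in a fixed interval of length at most $U\beta^{-K}$. Hence

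$$
\operatorname{vol}\Psi(E)\le Q^{2mLt}\,e\,\sigma^{n-s}\,(U\beta^{-K})^s. \tag{12}
$$

*Union Bound:* Combining (11) and (12) and dividing by $\sigma^n$ gives

$$
\Pr(v_0\in E)\le e\,Q^{2mLt}\kappa^{mK}(U\beta^{-K}/\sigma)^s .
$$

Whatever rule selects the parameters, the run follows one of $N^K$ deterministic sequences. There are at most $n^s$ choices of $S$, and $e(nU/\sigma)^s\le Q^s$. Therefore

$$
\Pr(s_K\ge s)\le Q^{2mLt+s}\,(N\kappa^m\beta^{-s})^K=\beta^{\,2mLt^2+st-K(s-s_*)}.\qquad\square
$$
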